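\documentclass[aps,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cT}{{\cal T}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\Delta}
\newcommand{\stat}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Positional disorder and the threshold $\alpha=3/4$
in chiral power-law random banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the spectrum near the origin of a one-dimensional chiral random banded matrix with complex Gaussian entries decaying as $r^{-\alpha}$, $\alpha>1/2$. The $n$ sites of one or both sublattices are placed independently at random instead of equidistantly. For every fixed bandwidth we prove that, as $n\to\infty$, the integrated density of states at small energy $E$ is of order $E$ for $\alpha<3/4$, $E|\ln E|^{1/4}$ for $\alpha=3/4$, and $E^{2/(4\alpha-1)}$ for $\alpha>3/4$. The level spacing at the origin is of order $n^{-1}$, $n^{-1}(\ln n)^{-1/4}$ and $n^{-\alpha-1/4}$ respectively. In units of a sample dependent spacing, the lowest levels follow the chiral Gaussian unitary ensemble for all $\alpha>1/2$. A deterministic unit suffices if and only if $\alpha\le3/4$. Thus the ergodic behavior with spacing of order $1/n$, predicted by Garc\'{\i}a-Garc\'{\i}a and Takahashi for equidistant sites and $\alpha<1$, holds for independent sites exactly when $\alpha<3/4$. Their critical statistics at $\alpha=1$ does not extend to independent sites.
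\end{abstract}
\maketitle

\section{Introduction}

A Hamiltonian with chiral symmetry has the block form
\begin{equation}\label{H}
{\cal H}=\begin{pmatrix}0&C\\ C^\dag&0\end{pmatrix},
\end{equation}
and its spectrum is symmetric about the origin. For an ergodic system without time reversal invariance, the levels closest to the origin are expected to follow the chiral Gaussian unitary ensemble (chGUE) \cite{SV}. In spatially extended systems this behavior competes with localization and with singularities of the density of states (DoS) \cite{gade}.

Random banded matrices with entries decaying as $r^{-\alpha}$ allow this competition to be studied in one dimension \cite{prbm}. Garc\'{\i}a-Garc\'{\i}a and Takahashi \cite{GT} treated the chiral version (chRBM) at large bandwidth with a nonlinear $\sigma$ model. For $\alpha<1$ their analysis gives a level spacing of order $1/n$ and chGUE correlations as the size $n$ grows. For $\alpha>1$ it points to localization. At $\alpha=1$ it gives critical statistics, which they identified with that of a solvable matrix model \cite{GV}. The solvable model is a chRBM with fluctuating site positions, and the identification replaces these by equidistant ones.

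Positions are also idealized in the proposed application to quantum chromodynamics (QCD). There the chRBM with $\alpha=3/4$, or $\alpha=1$ at finite temperature, stands for a liquid of randomly placed instantons \cite{GO,GT}. Random positions are believed to matter. Simulations of instanton ensembles show a divergent DoS, fitted by a logarithm \cite{OV} or by a power \cite{ST}. A $\sigma$ model calculation finds that vacancies enhance the DoS of two-dimensional chiral metals \cite{vac}.

Rigorous results concern other regimes. Fan, Yang and Yin \cite{FYY} proved delocalization and bulk universality for nonchiral power-law matrices; for $\alpha>1/2$ they need a bandwidth growing as a power of $n$. Shapiro \cite{shapiro} treated a short range chiral model at zero energy, and Han \cite{han} proved the circular law for non-Hermitian band matrices. We know of no earlier determination of the DoS or the level statistics at the origin for a chiral power-law model with $\alpha>1/2$ and fixed bandwidth.

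Here we determine how much of the picture of Ref.~\cite{GT} can be extended to independently placed sites. The threshold is suggested by an argument of Imry--Ma type \cite{IM}. An interval of length $\ell$ has an excess of about $\sqrt\ell$ sites of one chirality. The total variance of the hopping elements of range $\ell$ attached to it is of order $\ell^{2-2\alpha}$, and the two balance at $\alpha=3/4$. We prove matching upper and lower bounds below, at and above this value, at every fixed bandwidth. We make no claim about equidistant sites.

Two ingredients are borrowed. One is the description of the zeros of Gaussian systems of equations by a moment map, due to Malajovich and Rojas \cite{MR}, who credit earlier work of Kazarnovskii. The other is the use of a small Gaussian component to obtain local statistics \cite{J}, through the kernel of Refs.~\cite{DF,FL}. The main new work is a multiscale analysis of the nonlinear equations to which these lead.

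Section~\ref{model} states the results and maps the problem onto self-consistent equations with random weights. Section~\ref{flow} analyzes these equations. Section~\ref{level} returns to the matrix and completes the proofs. Section~\ref{app} discusses the instanton models.

\section{The chiral RBM with independent positions}\label{model}

Fix $\alpha>1/2$ and $r_0>0$. Let $\Lambda=\mathbb Z/n\mathbb Z$, with $|x|$ the distance to $0$. The row positions $X_1,\dots,X_n$ are independent and uniform on $\Lambda$. The column positions are either $Y_j=j$, or again independent and uniform; all results hold in both cases. In Eq.~(\ref{H}) we take
\begin{equation}\label{C}
C_{ij}=a(|X_i-Y_j|)\,g_{ij},\qquad a^2(r)=\frac1{1+(r/r_0)^{2\alpha}},
\end{equation}
with independent standard complex Gaussians $g_{ij}$. Up to normalization, $X_i=i$ and $Y_j=j$ would give the periodic model of Ref.~\cite{GT}. The eigenvalues are $\pm\e_k$ with $\e_1\le\dots\le\e_n$.

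Put $\beta=(4\alpha-3)/(4\alpha-1)$ and, for $0<E\le1$,
\begin{equation}\label{table}
\begin{array}{c|ccc}
 &\ \alpha<3/4\ &\alpha=3/4&\ \alpha>3/4\ \\ \hline
\Sigma(E)&1&[\ln(e/E)]^{1/4}&E^{-\beta}\\
d_n&n^{-1}&n^{-1}(\ln n)^{-1/4}&n^{-\alpha-1/4}\\
\eta_n&n^{-1/2}&n^{-1/2}&n^{1/4-\alpha}
\end{array}
\end{equation}
The chGUE process is the determinantal process on $(0,\infty)$ with kernel $\sqrt{zz'}\int_0^1tJ_0(tz)J_0(tz')\,dt$. This is the ergodic kernel of Ref.~\cite{GT} divided by $\pi$.

\stat{Theorem 1}{There are $c_1,c_2>0$, depending only on $\alpha$ and $r_0$, such that for each fixed $E\in(0,1]$, with probability tending to one as $n\to\infty$,
\[
c_1E\,\Sigma(E)\le\frac1n\#\{k:\e_k\le E\}\le c_2E\,\Sigma(E).
\]}

\stat{Theorem 2}{On an enlarged probability space there are random variables $\D_n>0$ with the following properties.

(a) For each $k$, the conditional law of $(\pi\e_1/\D_n,\dots,\pi\e_k/\D_n)$ given $\D_n$ converges weakly, in probability, to the law of the first $k$ points of the chGUE process.

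(b) The sequence $\ln(\D_n/d_n)$ is tight.

(c) For $\alpha\le3/4$, $\D_n$ can be taken deterministic. For $\alpha>3/4$, no deterministic rescaling makes $\e_1$ converge in law to the first point of the chGUE process.}

For the proofs we replace $a^2$ by any profile $b$ on $\Lambda$ with $b(x)\asymp(1+|x|)^{-2\alpha}$, and call the resulting matrix $C_b$. Constants in $\lesssim$ and $\asymp$ depend only on $\alpha$ and on the constants in this assumption. The size $n$ is always large. The symbols $\ex,\ex_j$ denote independent exponential variables of mean one.

\subsection{Self-consistent equations}

For $\eta>0$ and weights $w_y\ge0$ we consider the nonnegative solution of
\begin{equation}\label{dyson}
u_x\Big(\eta+\sum_yb(x-y)v_y\Big)=1,\qquad
v_y\Big(\eta+\sum_xb(x-y)u_x\Big)=w_y .
\end{equation}
For $w=1$ this is the self-consistent Born approximation at energy $i\eta$. For $\eta=0$ it would be Sinkhorn's matrix scaling problem \cite{sinkhorn}. Columns with $w_y=0$ have $v_y=0$ and are discarded. The solution exists and is unique, because it is the critical point of
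\[
\sum_{x,y}b(x-y)u_xv_y+\sum_x(\eta u_x-\ln u_x)+\sum_y(\eta v_y-w_y\ln v_y),
\]
which is strictly convex and coercive in $(\ln u,\ln v)$.

We regard rows $x$ and columns $y$ as the vertices $z$ of a bipartite graph. Set $s_z=u_x$, $\gamma_z=1$ on rows, and $s_z=v_y$, $\gamma_z=-1$ on columns. Define
\[
P_{xy}=b(x-y)u_xv_y,\qquad\kappa_z=\eta s_z,\qquad m=\sum_z\kappa_z,\qquad
\langle f,h\rangle=\sum_z\kappa_zf_zh_z,
\]
\[
\cE(\phi)=\sum_{x,y}P_{xy}(\phi_x-\phi_y)^2+\langle\phi,\phi\rangle,\qquad
R=\sup_\phi\,[2\langle\gamma,\phi\rangle-\cE(\phi)].
\]
Clearly $0\le R\le m$. The matrix $\Omega$ of the form $\cE$ is a graph Laplacian plus ${\rm diag}\,\kappa$. Hence $\Omega^{-1}$ has nonnegative entries and $\Omega^{-1}\kappa=1$. For $I\subset\Lambda$ we write $u(I)$, $v(I)$ for the sums over $I$, and $\kappa(I)=\eta u(I)+\eta v(I)$.

\stat{Lemma 1}{(a) Each $u_x$ is nonincreasing in $w$, and $\|\kappa(w)-\kappa(w')\|_1\le\|w-w'\|_1$.

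(b) $\eta\,dm/d\eta=m-R$. Thus $m$ is nondecreasing and $m/\eta$ is nonincreasing in $\eta$.

(c) If primes denote the solution at $\eta'\ge\eta$ with the same weights, then
\begin{equation}\label{hell}
\sum_{x,y}\Big(\sqrt{P_{xy}}-\sqrt{P'_{xy}}\Big)^2\le\frac{\eta'-\eta}4\Big(\frac m\eta-\frac{m'}{\eta'}\Big).
\end{equation}}

\pf Write $\delta\ln s_z=-\gamma_z\phi_z$. Linearizing Eq.~(\ref{dyson}) gives
\begin{equation}\label{lin}
\Omega\phi=\delta w+\gamma\kappa\,\delta\ln\eta,\qquad
\delta\kappa_z=\kappa_z(\delta\ln\eta-\gamma_z\phi_z),
\end{equation}
where $\delta w$ lives on the columns. The derivative in $w_y$ has $\phi\ge0$ and $\sum\kappa_z\phi_z=1$. This gives (a); the solution is continuous up to $w_y=0$ because it is bounded and unique. Since $R=(\gamma\kappa)^T\Omega^{-1}\gamma\kappa$, we also get (b).

For (c), subtract the two sets of equations, multiply by $\ln(s_z/s'_z)$ and sum:
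\[
\sum(P-P')\ln\frac P{P'}=(\eta'-\eta)\sum s'\ln\frac s{s'}-\eta\sum(s-s')\ln\frac s{s'}\le(\eta'-\eta)\sum(s-s').
\]
Now use $(p-p')\ln(p/p')\ge4(\sqrt p-\sqrt{p'})^2$. \done

We need two kinds of random weights. The first is
\[
\hat w_y=n\sum_{j:Y_j=y}\ex_j\Big/\sum_{j=1}^n\ex_j .
\]
The second, denoted by $w$ from now on, has independent components. Each $w_y$ is a sum of $N_y$ exponentials, where $N_y=1$ if $Y_j=j$, and $N_y$ is Poisson of mean one otherwise.

Summing Eq.~(\ref{dyson}) gives $\eta v(\Lambda)-\eta u(\Lambda)=\sum w_y-n$. By translation invariance we may therefore define, with the weights $w$,
\[
\rho(\eta)=\E u_x=\E v_y,\qquad\mu=\eta\rho\le1,\qquad
\chi=-\frac{d\ln\rho}{d\ln\eta}=\frac{\E R}{2n\mu}\in[0,1].
\]
At $\eta=1$ we have $v\le w$, so Jensen's inequality gives $\rho(1)\gtrsim1$. Hence $\rho\gtrsim1$ on $(0,1]$.

\stat{Lemma 2}{(a) If deterministic functions $f_i$ on the vertices satisfy $\sum_i|f_i|\le1$, then $\sum_i{\rm Var}\langle f_i,1\rangle\le2n$ for the weights $w$. In particular, for any partition of $\Lambda$,
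\begin{equation}\label{var}
\sum_I\E\big[(\eta u(I)-\mu|I|)^2+(\eta v(I)-\mu|I|)^2\big]\le2n .
\end{equation}

(b) If $F$ is $1$-Lipschitz in the $\ell^1$ norm, then for $0\le t\le\sqrt n$
\[
\Prob\big(|F(\kappa(\hat w))-\E F(\kappa(w))|>t\sqrt n\big)\lesssim e^{-ct^2}.
\]}

\pf By Lemma 1(a), resampling $w_y$ moves the vector $(\langle f_i,1\rangle)_i$ by at most $|w_y-w'_y|$ in $\ell^1$, hence in $\ell^2$. The Efron--Stein inequality \cite{BLM} and ${\rm Var}\,w_y\le2$ give (a).

The martingale differences of $F(\kappa(w))$ are bounded by $w_y+1$, which has an exponential moment. So (b) holds with $w$ in place of $\hat w$, by the exponential Markov inequality. One obtains $w$ from $\hat w$ by dropping the normalization and, if the $Y_j$ are random, replacing the number $n$ of points by an independent Poisson variable $N$ of mean $n$. The cost in $\ell^1$ is at most $|\sum_{j\le n}\ex_j-n|$ plus a sum of $|N-n|$ exponentials. Both obey the same tail bound. \done

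\subsection{Mapping of the matrix problem}

For the weights $\hat w$, whose sum is $n$, put $\hat U(\eta)=u(\Lambda)=m/2\eta$. This function is nonincreasing. Given $\tau>0$, the equation $\eta=\tau\hat U(\eta)$ thus has a unique solution $\hat\eta$, and for every $\eta>0$
\begin{equation}\label{between}
\min\{\eta,\tau\hat U(\eta)\}\le\hat\eta\le\max\{\eta,\tau\hat U(\eta)\}.
\end{equation}
Let $Z$ be an $n\times n$ matrix and $g$ a vector, with independent standard complex Gaussian entries, independent of $C_b$. Set
\[
Q=1+\tau\|(C_b+\sqrt\tau Z)^{-1}g\|^2 .
\]

\stat{Lemma 3}{One can realize $\hat w$ and an independent variable $p_0$, with $\Prob(p_0>t)=(1-t)^n$, so that
\[
Q\le\frac1{p_0},\qquad0\le Q-\frac{\hat\eta^2}{\tau np_0}\le2 .
\]}

\pf Condition on the $Y_j$. The $n\times(n+1)$ matrix $(c_{ij})=(\sqrt\tau g,\ C_b+\sqrt\tau Z)$ has independent, identically distributed rows. A row at $x$ has variances $B_{x0}=\tau$ and $B_{xj}=b(x-Y_j)+\tau$. Almost surely the kernel is spanned by one vector $\zeta$, with $\zeta_0=1$ and $\zeta_j=e^{t_j/2+i\theta_j}$. We have $Q=\|\zeta\|^2$.

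We first repeat the calculation of Ref.~\cite{MR} for this mixture of Gaussian rows. Put $f_x(t)=\ln\sum_{j\ge0}B_{xj}e^{t_j}$, with $t_0=0$. Given $X_i=x$, the sum $\sum_jc_{ij}\zeta_j$ at a fixed $\zeta$ has density $e^{-f_x}/\pi$ at zero. Conditioned on its vanishing, its gradient $(c_{ij}\zeta_j)_{j\ge1}$ in $\ln\zeta$ has covariance $e^{f_x}\nabla^2f_x$. For independent rows with a common second moment matrix $S$ one has $\E|\det|^2=n!\det S$. We apply the Kac--Rice formula, average over the $X_i$, and integrate over the phases. This shows that $t$ has density $n!\det\nabla^2\bar f$, where $\bar f=n^{-1}\sum_xf_x$.

The map $\nabla\bar f$ is injective by strict convexity, and takes values in a simplex of volume $1/n!$. Therefore
\[
p_j=\frac1n\sum_x\frac{B_{xj}|\zeta_j|^2}{\sum_kB_{xk}|\zeta_k|^2},\qquad j=0,\dots,n,
\]
is uniform on the simplex. Hence $n\sum_{j\ge1:Y_j=y}p_j=(1-p_0)\hat w_y$, with $p_0$ and $\hat w$ as stated.

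Put $\tilde v_j=\lambda|\zeta_j|^2$ and $u_x=1/\sum_jB_{xj}\tilde v_j$. Choose $\lambda$ so that $\sum_{j\ge0}\tilde v_j=u(\Lambda)$, and call this number $\eta/\tau$. Then $u$ and $v_y=\sum_{j\ge1:Y_j=y}\tilde v_j$ solve Eq.~(\ref{dyson}) with weights $(1-p_0)\hat w$. Moreover $\eta\tilde v_0=np_0$, so
\[
Q=\frac{\eta^2}{\tau np_0}=\frac{\eta u(\Lambda)}{np_0}\le\frac1{p_0}.
\]
Lemma 1(a) gives $\hat U(\eta)\le u(\Lambda)\le\hat U(\eta)+np_0/\eta$. The first inequality implies $\eta\ge\hat\eta$. The second then gives $\eta^2\le\eta\hat\eta+\tau np_0$, whence $\eta^2-\hat\eta^2\le2\tau np_0$. \done

\section{Renormalization of the density of states}\label{flow}

We shall see in Sec.~\ref{level} that $\rho(\eta)$ is the DoS of the matrix smoothed on the scale $\eta$, up to a constant factor. Here we estimate it by bounding its logarithmic derivative $\chi$.

\stat{Proposition 4}{Uniformly in large $n$, $\rho(\eta)\asymp\Sigma(\eta)$ for $\eta_n\le\eta\le1$.}

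A {\it scale} is a number $\ell=2^{-k}n\ge1$. Repeated halving of $\Lambda$ gives nested partitions $\cP_\ell$ into arcs of length $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$.

\subsection{Upper bounds}

For $I\in\cP_\ell$ with halves $I_1,I_2$, define
\[
V_{ij}=\sqrt{u(I_i)v(I_j)},\qquad e_I=\frac{|V_{12}-V_{21}|}{\|V\|}\le1,\qquad
\bar e_\ell=\frac\ell n\sum_{I\in\cP_\ell}\E e_I^2 .
\]
Here $\|V\|^2=\sum V_{ij}^2=u(I)v(I)$, and $e_I=0$ if $v(I)=0$.

\stat{Lemma 5}{For any scales $\ell_0\le L$,
\begin{equation}\label{multi}
\chi\lesssim\frac\eta\rho\Big[\ell_0^{2\alpha-1}+\sum_{\ell_0<\ell\le L}\ell^{2\alpha-1}\bar e_\ell\Big]+\frac1{\mu^2L}.
\end{equation}}

\pf For $I\in\cP_\ell$ let $\cE_I(\phi)=\ell^{-2\alpha}\sum_{x,y\in I}u_xv_y(\phi_x-\phi_y)^2$. Summing a geometric series gives $\sum_\ell\sum_I\cE_I\lesssim\cE$. Write $\|\cdot\|_I$ for the $\kappa$-weighted norm on the rows and columns of $I$, and $\nu_I=\min\{u(I),v(I)\}$.

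The quantity $\ell^{2\alpha}\cE_I/(u(I)v(I))$ is the sum of the $u$-variance of $\phi$, its $v$-variance, and the squared difference of the two means. Taking for $c$ the mean on the side of larger mass, we get
\[
\nu_I\min_c\|\phi-c\|_I^2\le\eta\ell^{2\alpha}\cE_I(\phi).
\]

Let $\gamma_\ell$ equal, on each arc of $\cP_\ell$, the $\kappa$-mean of $\gamma$ on that arc. Then
\[
\gamma=(\gamma-\gamma_{\ell_0})+\sum_{\ell_0<\ell\le L}(\gamma_{\ell/2}-\gamma_\ell)+\gamma_L .
\]
On $I\in\cP_\ell$ both $\gamma-\gamma_\ell$ and $\gamma_{\ell/2}-\gamma_\ell$ have mean zero, and
\[
\|\gamma-\gamma_\ell\|_I^2=\frac{4\eta^2u(I)v(I)}{\kappa(I)}\le4\eta\nu_I,\qquad
\|\gamma_{\ell/2}-\gamma_\ell\|_I^2=\frac{4\eta^4(V_{12}^2-V_{21}^2)^2}{\kappa(I_1)\kappa(I_2)\kappa(I)}\le4\eta\nu_Ie_I^2 .
\]
The last step uses $\eta^2(V_{12}+V_{21})^2\le\kappa(I_1)\kappa(I_2)$. Thus $I$ contributes at most $2\eta\ell^\alpha e_I\sqrt{\cE_I}$ to $\langle\gamma,\phi\rangle$, with $e_I$ replaced by $1$ at the scale $\ell_0$. By Cauchy--Schwarz,
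\[
R\lesssim n\eta^2\ell_0^{2\alpha-1}+\sum_{\ell_0<\ell\le L}\eta^2\ell^{2\alpha}\sum_{I\in\cP_\ell}e_I^2+\sum_{I\in\cP_L}\frac{(\eta u(I)-\eta v(I))^2}{\kappa(I)}.
\]
For $p,p'\ge0$ and $t>0$ we have $(p-p')^2/(p+p')\le2[(p-t)^2+(p'-t)^2]/t$, as one sees by treating $p+p'\ge t$ and $p+p'<t$ separately. With $t=\mu|I|$, Eq.~(\ref{var}) bounds the mean of the last sum by $O(n/\mu L)$. Division by $2n\mu$ completes the proof. \done

For $\eta\le1$ we have $\eta^3\rho\le1$. Choosing $\ell_0=L\asymp\min\{n,(\eta^3\rho)^{-1/2\alpha}\}$ gives
\begin{equation}\label{single}
\chi\lesssim(\eta^{3-4\alpha}\rho^{1-4\alpha})^{1/2\alpha}+\frac1{n\mu^2}.
\end{equation}
For $\alpha<3/4$, this and $\rho\gtrsim1$ give $\int_{\eta_n}^1\chi\,d\eta/\eta\lesssim1$. Proposition 4 follows in this case.

For $\alpha>3/4$ put $y=\eta^\beta\rho$. On $[\eta_n,1]$, Eq.~(\ref{single}) gives $\chi\lesssim y^{(1-4\alpha)/2\alpha}+y^{-2}$. So $d\ln y/d\ln(1/\eta)=\chi-\beta$ is negative whenever $y$ is large. As $y\le1$ at $\eta=1$, we conclude that $\rho\lesssim\eta^{-\beta}$.

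\subsection{Lower bounds for $\alpha>3/4$}

For any $\alpha$ define
\[
M_\ell=\sum_{\ell/2<|x-y|\le\ell}P_{xy},\qquad W_\ell^2=\sum_{I\in\cP_\ell}\kappa(I)^2 .
\]
Each arc is within distance $\ell$ of boundedly many others. Together with Eq.~(\ref{var}) this gives
\begin{equation}\label{W}
\eta^2\!\!\sum_{|x-y|\le\ell}\!u_xv_y\lesssim W_\ell^2,\qquad
M_\ell\lesssim\frac{W_\ell^2}{\ell^{2\alpha}\eta^2},\qquad
\E W_\ell^2\lesssim n(1+\mu^2\ell).
\end{equation}
For a scale $D<n$ and $I\in\cP_D$ let $\psi_I(x)={\rm dist}(x,I^c)/|I|$. For any signs $\sigma_I$, the function $\psi=\sum_I\sigma_I\psi_I$ satisfies $\sum\psi_x^2\gtrsim n$ and
\begin{equation}\label{psi}
|\psi|\le1,\qquad|\psi_x-\psi_y|\lesssim\min\{1,|x-y|/D\}.
\end{equation}
Testing both equations (\ref{dyson}) against any $\psi$ obeying Eq.~(\ref{psi}) and subtracting, we get for arbitrary weights
\begin{equation}\label{flux}
\Big|\sum_y\psi_y(w_y-1)\Big|\lesssim m+\sum_\ell M_\ell\min\{1,\ell/D\}.
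\end{equation}
Finally, Eq.~(\ref{hell}) with $\eta'=2\eta$ and the triangle inequality give
\begin{equation}\label{chain}
\sqrt{M_\ell(\eta)}\le\sqrt{M_\ell(2^j\eta)}+\sum_{0\le i<j}\sqrt{m(2^i\eta)}.
\end{equation}

Now let $\alpha>3/4$ and $\eta_\ell=\ell^{1/4-\alpha}$, so that $\eta_\ell^{1-\beta}=\ell^{-1/2}$. By the upper bound and $\mu\le1$, we know that $\mu(\eta)\lesssim\eta^{1-\beta}$ for all $\eta\ge\eta_n$. Take scales $L$ and $D=KL<n$, and set $\eta=\eta_L$.

For $\ell\le L$, use Eq.~(\ref{chain}) with $2^j\eta\asymp\eta_\ell$ and take $L^2$ norms. The sum is geometric, and Eq.~(\ref{W}) bounds the first term. We obtain $\E M_\ell\lesssim n/\sqrt\ell$. For $\ell>L$, Eq.~(\ref{W}) gives directly
\[
\E M_\ell\lesssim nL^{-1/2}(L/\ell)^{2\alpha}(1+\mu^2\ell).
\]
Let $\sigma_I$ be the sign of $\sum_y\psi_I(y)(w_y-1)$. Comparison of second and fourth moments shows that the left side of Eq.~(\ref{flux}) has mean $\gtrsim n/\sqrt D$. Since $2\alpha>1$, the sums over $\ell$ converge geometrically, and
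\[
K^{-1/2}\lesssim\mu\sqrt L+K^{-1}+\mu^2L .
\]
Fixing $K$ large gives $\mu(\eta_L)\gtrsim L^{-1/2}$ for all scales $L<n/K$. Since $0\le\chi\le1$, the bound $\rho\gtrsim\eta^{-\beta}$ extends to all of $[\eta_n,1]$. This proves Proposition 4 for $\alpha>3/4$.

The same inequalities show that $m$ is not self-averaging at the smallest energy.

\stat{Lemma 6}{Let $\alpha>3/4$. For the weights $\hat w$ and every $B>0$, $\liminf_n\Prob(m(\eta_n)\ge B\sqrt n)>0$.}

\pf Take $\psi_y=\cos(2\pi y/n)$, $D=n$, and a large constant $K$. By the central limit theorem, the event $\sum\psi_y(\hat w_y-1)\ge K\sqrt n$ has probability at least $e^{-c'K^2}$ for large $n$.

For $\ell=2^{-k}n$ let $j=j(k)$ be the least integer with $2^j\eta_n\ge K\eta_\ell$, so $j\lesssim k+\ln K$. Apply Lemma 2(b) to $m(2^i\eta_n)$ and $W_\ell(2^j\eta_n)$, with $t$ a large multiple of $K\sqrt{i+1}$ and of $K\sqrt{k+1}$ respectively. Outside an event of probability $\frac12e^{-c'K^2}$ we have, for all $k$ and all $i\le\max_kj(k)$,
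\[
m(2^i\eta_n)\lesssim\sqrt n\,\big(2^{i(1-\beta)}+K\sqrt{i+1}\big),\qquad
W_\ell(2^j\eta_n)^2\lesssim nK^2(k+1).
\]
Equations (\ref{W}) and (\ref{chain}) then give
\[
M_\ell(\eta_n)\lesssim\sqrt n\,\big[(k+1+K^{1-\beta})2^{k/2}+K(k+\ln K)^3\big].
\]
Hence the scales with $2^k>K^{1/4\alpha}$ contribute $o(K)\sqrt n$ to Eq.~(\ref{flux}) as $K\to\infty$. For the other scales we use $W_\ell\le m$, which gives $M_\ell\lesssim2^{2\alpha k}m^2/\sqrt n$. With probability at least $\frac12e^{-c'K^2}$ we therefore have $K\sqrt n\lesssim m+K^{1/2}m^2/\sqrt n$, and so $m\gtrsim K^{1/4}\sqrt n$. \done

\subsection{The marginal case $\alpha=3/4$}

We show that $\rho^4$ grows linearly in $\ln(1/\eta)$. Its rate of growth is $4\chi\rho^4$.

{\it Upper bound.} Let $\bar\eta$ solve $\rho(\bar\eta)=\bar\eta\sqrt n$. On $[\min\{\bar\eta,\eta_n\},1]$, Eq.~(\ref{single}) gives $\chi\lesssim\rho^{-4/3}$, that is,
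\begin{equation}\label{crude}
|d\rho^{4/3}/d\ln\eta|\lesssim1 .
\end{equation}
To improve this we estimate $\bar e_\ell$ by comparison with the solution at $\eta'\ge\eta$. Write $\rho'=\rho(\eta')$. The array $V^0_{ij}=\rho'\sqrt{|I_i||I_j|}$ is symmetric, so $e_I\lesssim\min\{1,\|V-V^0\|/\rho'\ell\}$. By the triangle inequality in $\ell^2$,
\[
\|V-V'\|^2\lesssim\ell^{3/2}\sum_{x,y\in I}\Big(\sqrt{P_{xy}}-\sqrt{P'_{xy}}\Big)^2 .
\]
Also $\min\{(\rho'\ell)^2,\|V'-V^0\|^2\}$ is at most a constant times the sum of the squared deviations of $u'(I_i)$ and $v'(I_i)$ from their means. Equations (\ref{hell}) and (\ref{var}) now give
\begin{equation}\label{ebar}
\bar e_\ell\lesssim\frac{\eta'\sqrt\ell\,(\rho-\rho')}{\rho'^2}+\frac1{\eta'^2\rho'^2\ell}.
\end{equation}

Let $\Gamma$ be the maximum of $\chi\rho^4$ on $[\bar\eta,1]$, and let it be attained at $\eta$. We claim that $\Gamma\lesssim1$. Since $\chi\le1$, we may assume that $\rho=\rho(\eta)$ exceeds a large constant. Then $\eta\le\exp(-c\rho^{4/3})$ by Eq.~(\ref{crude}), so there are scales $L\asymp\rho^2/\eta^2$ and $\ell_0\asymp L/\rho^8$. For $\ell_0<\ell\le L$ put $t=\sqrt{L/\ell}$. This is a power of $\sqrt2$, and $t\lesssim\rho^4$. Equation (\ref{multi}) becomes
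\[
\chi\lesssim\rho^{-4}+\sum_t\bar e_\ell/t .
\]
We use Eq.~(\ref{ebar}) in two ways. The choice $\eta'=\eta$ gives $\bar e_\ell\lesssim t^2\rho^{-4}$. For the choice $\eta'=t\eta\le1$, Eq.~(\ref{crude}) gives $\rho'\ge\rho/2$, and the definition of $\Gamma$ gives
\[
\frac{\rho-\rho'}\rho\le\frac{\rho^4-\rho'^4}{\rho^4}\le\frac{4\Gamma\ln t}{\rho^4}.
\]
Hence $\bar e_\ell\lesssim(1+\Gamma\ln t)\rho^{-4}$. For any $t_0\ge1$ it follows that
\[
\Gamma\lesssim1+\sum_{t\le t_0}t+\sum_{t>t_0}\frac{1+\Gamma\ln t}t .
\]
For a large fixed $t_0$ the term containing $\Gamma$ is absorbed on the left, which proves the claim.

Thus $\rho^4\lesssim\ln(e/\eta)$ on $[\bar\eta,1]$. If $\eta_n<\bar\eta$, then $\bar\eta/\eta_n=\rho(\bar\eta)$, and Eq.~(\ref{crude}) gives $\rho(\eta_n)\lesssim\rho(\bar\eta)$. This covers the remaining interval.

{\it Lower bound.} Let $n^{-1/4}\le\eta\le1$. We choose a small constant $\theta$, then a large $K_1$, then a large $K_2$. Take scales $\ell_1\asymp K_1/\mu^2$ and $D\asymp K_2\rho^2/\eta^2$. Both are less than $n$, by the bounds on $\rho$ already proved. For $|x|\le D$ we have $b(x)|x|^2/D^2\lesssim D^{-3/2}$. Since $\mu^2D\gtrsim1$, Eq.~(\ref{W}) shows that
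\[
{\cal D}=\sum_{x,y}P_{xy}\min\{1,|x-y|^2/D^2\}\quad\mbox{satisfies}\quad
\E{\cal D}\lesssim\frac{n\rho^2}{\sqrt D}\asymp\frac{n\mu}{\sqrt{K_2}}.
\]

Fix signs $\sigma_I$ and regard $\psi=\sum\sigma_I\psi_I$ as a function on both rows and columns. Put
\[
f(\psi)=\langle\gamma,\psi\rangle,\qquad\xi(\psi)=\sum_y\psi_y(w_y-N_y),\qquad k=\psi-\Omega^{-1}(\kappa\psi).
\]
Then $|k|\le2$. The vector $\Omega k$ is the Laplacian part of $\Omega$ applied to $\psi$, so Cauchy--Schwarz gives $\cE(k)\lesssim{\cal D}$. By Eq.~(\ref{lin}), $\partial f/\partial w_y=k_y-\psi_y$. Integration by parts for a gamma variable reads $\E[(w_y-N_y)f]=\E[w_y\,\partial f/\partial w_y]$. Therefore
\begin{equation}\label{ibp}
-\E[\xi(\psi)f(\psi)]=\sum_y\psi_y^2-\E\sum_yw_y\psi_yk_y .
\end{equation}

We show that the last term is small. Call a vertex {\it heavy} if $s_z\ge\theta$. Call $I\in\cP_{\ell_1}$ {\it good} if $u(I),v(I)\ge\rho|I|/2$. By Eq.~(\ref{var}) the other arcs have mean total length $O(n/K_1)$. For a heavy row $x$ in a good arc $I$,
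\[
k_x^2\le2\sum_{y\in I}\frac{v_y}{v(I)}\big[(k_x-k_y)^2+k_y^2\big],\qquad v_y\lesssim\frac{\ell_1^{3/2}}\theta P_{xy}\quad(y\in I).
\]
The symmetric statement holds for heavy columns. So the sum of $k_z^2$ over the heavy vertices of good arcs is $\lesssim\sqrt{K_1}\,\cE(k)/\theta\mu$, and
\[
\frac1n\E\sum_{z\ {\rm heavy}}k_z^2\lesssim\delta:=\frac1{K_1}+\frac{\sqrt{K_1}}{\theta\sqrt{K_2}}.
\]
By Cauchy--Schwarz, heavy columns contribute $O(n\sqrt\delta)$ to $\E\sum w_y|k_y|$. For any other column, Eq.~(\ref{dyson}) gives $w_y\le O(\theta)+\sum_{x\ {\rm heavy}}P_{xy}$. Since $\sum_yP_{xy}\le1$,
\[
\sum_{x\ {\rm heavy}}\sum_yP_{xy}|k_y|\le\sum_{x\ {\rm heavy}}|k_x|+\sqrt{n\cE(k)} .
\]
Altogether $\E\sum w_y|k_y|\lesssim n(\theta+\sqrt\delta+K_2^{-1/4})$. With our order of choices the right side of Eq.~(\ref{ibp}) is $\gtrsim n$.

Average Eq.~(\ref{ibp}) over the signs, and write $f_I=f(\psi_I)$, $\xi_I=\xi(\psi_I)$. H\"older's inequality gives
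\[
n\lesssim\sum_I\E|\xi_If_I|\le\Big(\sum_I\E|f_I|\Big)^{1/2}\Big(\sum_I\E f_I^2\Big)^{1/4}\Big(\sum_I\E\xi_I^4\Big)^{1/4}.
\]
As $\E f_I=0$, Lemma 2(a) gives $\sum\E f_I^2\le2n$. Independence gives $\sum\E\xi_I^4\lesssim nD$. Thus $\sum\E|f_I|\gtrsim n/\sqrt D$.

Now take $\phi=\lambda\sum_I{\rm sign}(f_I)\psi_I$ in the definition of $R$. We have $\cE(\phi)\lesssim\lambda^2({\cal D}+m)$, whose mean is $O(\lambda^2n\mu)$. Optimizing over deterministic $\lambda$ yields $\E R\gtrsim n/\mu D$, that is, $\chi\gtrsim\rho^{-4}$. Integration gives $\rho^4\gtrsim\ln(e/\eta)$ for $\eta\ge n^{-1/4}$. Monotonicity extends this to $\eta\ge n^{-1/2}$. Proposition 4 is proved. \done

\section{Level correlations at the origin}\label{level}

\subsection{The chGUE with a source}

Let $A=A_n$ be a deterministic invertible $n\times n$ matrix, and let $\omega_l>0$ be the eigenvalues of $A^\dag A$. If $\sum1/\omega_l>1$, define $q>0$, $\lambda_l$ and $G$ by
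\begin{equation}\label{q}
\sum_l\frac1{q+\omega_l}=1,\qquad\lambda_l=\frac q{q+\omega_l},\qquad G=\sum_l\lambda_l^2 .
\end{equation}
Otherwise set $q=G=0$. In the first case $\sum\lambda_l=q\ge G$.

Put $e^{\Psi(s)}=e^{-s}\prod_l(s+\omega_l)$. We use the following result of Desrosiers and Forrester \cite{DF}, in the form of Proposition 1.1 of Ref.~\cite{FL} with $r=\nu_0=0$. The squared singular values of $A+Z$ are determinantal, with kernel, up to conjugation,
\begin{equation}\label{kernel}
{\cal K}(x,y)=\int_0^\infty ds\oint\frac{dt}{2\pi i}\,J_0(2\sqrt{sx})J_0(2\sqrt{ty})\frac{e^{\Psi(s)-\Psi(t)}}{s-t}.
\end{equation}
The contour encircles all $-\omega_l$ counterclockwise, but not $s$.

\stat{Lemma 7}{Suppose that $G\to\infty$. (a) For each $k$, the $k$ smallest singular values of $A+Z$, multiplied by $2\sqrt q$, converge in law to the first $k$ points of the chGUE process. (b) $q/(1+\|(A+Z)^{-1}g\|^2)$ converges in law to $\ex$.}

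\pf (a) Move the contour to the rays $t=q(1+\theta e^{\pm2\pi i/3})$, $\theta\ge0$. For $s<q$ this crosses the pole at $t=s$, which contributes $\int_0^qJ_0(2\sqrt{sx})J_0(2\sqrt{sy})\,ds$. In the remaining integral put $s=q(1+\theta')$. Then
\begin{align*}
\Psi(s)-\Psi(q)&=\sum_l[\ln(1+\lambda_l\theta')-\lambda_l\theta']\le-\frac{G\theta'^2}{2(1+|\theta'|)},\\
{\rm Re}\,\Psi(t)-\Psi(q)&=\frac12\sum_l[\lambda_l\theta+\ln(1-\lambda_l\theta+\lambda_l^2\theta^2)]\ge\frac{G\theta^2}{4(1+\theta)}.
\end{align*}
The second bound holds because $h+\ln(1-h+h^2)$ has derivative at least $h/(1+h)$ for $h\ge0$. Further, $|s-t|\ge q(\theta+|\theta'|)/2$. For $x,y=O(1/q)$ the Bessel factors are at most $e^{O(\sqrt{1+\theta})}$.

By dominated convergence the remaining integral is $o(q)$. So $q^{-1}{\cal K}(x/q,y/q)$ tends to $\int_0^1J_0(2\sqrt{sx})J_0(2\sqrt{sy})\,ds$, uniformly on bounded subsets of $[0,\infty)^2$. The substitution $x=z^2/4$ gives (a).

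(b) By unitary invariance take $A$ diagonal. Let $\zeta$ be a unit null vector of $(g,A+Z)$, and put $p_l=|\zeta_l|^2$ and $\omega_0=0$. The variable in question is $qp_0$. By the Kac--Rice formula, the null line has a density on projective space proportional to $e^{-\sum\omega_lp_l}\,\E|\det(B+Z)|^2$. Here $B$ is the restriction of $(0,A)$ to $\zeta^\perp$. Expansion in minors and Cramer's rule give
\[
\E|\det(B+Z)|^2=\int_0^\infty e^{-s}\det(s+B^\dag B)\,ds=\sum_{l\ge0}c_lp_l,\qquad
c_l=\int_0^\infty\frac{s\,e^{\Psi(s)}}{s+\omega_l}\,ds .
\]
So $p$ has density proportional to $e^{-\sum(q+\omega_l)p_l}\sum c_lp_l$ on the simplex.

Let $F$ be the density of $S=\sum_{l\ge1}\ex_l/(q+\omega_l)$, and $F_l$ that of $S+\ex/(q+\omega_l)$. Integrating out $p_1,\dots,p_n$ shows that $t=qp_0\in[0,q]$ has density proportional to
\begin{equation}\label{marg}
e^{-t}\Big[c_0\,tF(1-t/q)+\sum_{l\ge1}c_l\lambda_lF_l(1-t/q)\Big].
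\end{equation}
The variable $q(S-1)/\sqrt G=\sum\lambda_l(\ex_l-1)/\sqrt G$ is asymptotically standard normal, as $\lambda_l\le1$. For $G\ge4$ its characteristic function at $h$ has modulus at most $(1+h^2/G)^{-G/2}\le(1+h^2/4)^{-2}$. By Fourier inversion, $\sqrt GF/q$ and $\sqrt GF_l/q$ are uniformly bounded. For fixed $t$ their values at $1-t/q$ tend to $(2\pi)^{-1/2}$, uniformly in $l$.

Finally, $\Psi(q+s)\ge\Psi(q-s)$ for $0\le s\le q$. Hence $c_l\ge\lambda_l\int_q^\infty e^\Psi\ge\lambda_lc_0/2$ and $\sum c_l\lambda_l\ge Gc_0/2$. The first term of Eq.~(\ref{marg}) is thus negligible, and (b) follows by dominated convergence. \done

\subsection{The level spacing}

\stat{Lemma 8}{Let $\tau\asymp n^{-2\alpha}$, and let $\eta_*$ solve $\eta_*=\tau n\rho(\eta_*)$. Then $\eta_*\asymp\tau/d_n$, and the following hold.

(a) For $\alpha\le3/4$, $\hat\eta/\eta_*\to1$ in probability.

(b) For $\alpha>3/4$, $\ln(\hat\eta/\eta_*)$ is tight, and every limit law of $\hat\eta/\eta_*$ has unbounded support.

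(c) For some $\delta>0$, $\Prob(\hat\eta^2/\tau<n^\delta)$ decays faster than any power of $n$.}

\pf At $\eta=n^{-2\alpha}/d_n\ge\eta_n$, Proposition 4 gives $\tau n\rho(\eta)\asymp\eta$. Since $\rho$ is nonincreasing, $\eta_*\asymp\eta$. By Lemma 2(b), for deterministic $\eta$ and $t\le\sqrt n$,
\begin{equation}\label{conc}
\Prob\Big(\Big|\frac{\hat U(\eta)}{n\rho(\eta)}-1\Big|>\frac t{\sqrt n\,\mu(\eta)}\Big)\lesssim e^{-ct^2}.
\end{equation}
We combine this with Eq.~(\ref{between}). For (a), take $\eta=\eta_*$, where $\sqrt n\mu\to\infty$.

For (b), $\eta_*\asymp\eta_n$. At $\eta=K\eta_n$ we have $\sqrt n\mu\asymp K^{1-\beta}$ and $\tau n\rho\asymp K^{-\beta}\eta_n$. Letting $K$ grow gives tightness. If $m(\eta_n)\ge B\sqrt n$, monotonicity of $m$ gives $\tau\hat U(K\eta_n)\gtrsim(B/K)\eta_n$ for $K\ge1$. With $K=\sqrt B$ we get $\hat\eta\gtrsim\sqrt B\eta_n$, and Lemma 6 shows that the support is unbounded.

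For (c), take $\eta=n^\delta\eta_n$. Then $\sqrt n\mu$ grows at least as a power of $n$, and $\tau n\rho\gtrsim n^{-\delta}\eta_n$. So $\hat\eta\gtrsim n^{-\delta}\eta_n$ outside an event of the required probability. Since $\eta_n^2/\tau\asymp n^{\min\{2\alpha-1,1/2\}}$, any small $\delta$ works. \done

We now apply Lemma 7 conditionally on $A=C_b/\sqrt\tau$. Set
\[
\cT(\eta)={\rm Tr}\,\frac\eta{\eta^2+C_b^\dag C_b},\qquad\eta_\tau=\sqrt{\tau q}.
\]
When $q>0$, Eq.~(\ref{q}) says that $\eta_\tau=\tau\cT(\eta_\tau)$. This is the equation for $\hat\eta$, with the true resolvent in place of $\hat U$.

\stat{Proposition 9}{Let $\tau\gtrsim n^{-2\alpha}$. Then $G\to\infty$ in probability. Suppose that, along a subsequence, $\hat\eta/h_n$ converges in law to a variable $\Theta\in(0,\infty)$, with $h_n$ deterministic. Then $\eta_\tau/h_n$ converges in law to $\Theta$ along the same subsequence.}

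\pf Both $\eta_\tau$ and $G={\rm Tr}\,\eta_\tau^4(\eta_\tau^2+C_b^\dag C_b)^{-2}$ are nondecreasing in $\tau$. For the first claim we may thus assume that $\tau\asymp n^{-2\alpha}$. With $\tau'=\frac12\min b\asymp\tau$, the matrix $C_b$ has the law of $C_{b-\tau'}+\sqrt{\tau'}Z$. Apply Lemmas 3 and 8(c) to the profile $b-\tau'$. For $\Xi=\|A^{-1}g\|^2$ they show that $\Prob(\Xi>n^2)\to0$, and that for each fixed $K'$ the probability $\Prob(\Xi\le K')$ decays faster than any power of $n$.

Given $A$, the variable $\Xi$ has the law of $\sum\ex_l/\omega_l$. It follows that $\min\omega_l\ge n^{-2}$ with probability tending to one. Suppose that this holds and that $G\le K$. Then at most $4K$ of the $\omega_l$ are $\le q$, and the others satisfy $\sum1/\omega_l\le2$. Consequently
\[
\Prob(\Xi\le4K+4\mid A)\ge\tfrac12(2n^2)^{-4K}.
\]
Comparison with the superpolynomial decay gives $\Prob(G\le K)\to0$.

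For the second claim, $\hat\eta^2/\tau=m(\hat\eta)/2$ is nondecreasing in $\tau$, so it diverges in probability by Lemma 8(c). Lemma 3 then gives $\tau Q/h_n^2\to\Theta^2/\ex$ in law, with independent factors. By Lemma 7(b), $\tau Q/\eta_\tau^2$ tends in law to $1/\ex$ and is asymptotically independent of $C_b$. So $\ln(\eta_\tau/h_n)$ is tight, and for any limit $\Theta'$ of $\eta_\tau/h_n$ the variables $\Theta'^2/\ex$ and $\Theta^2/\ex$ have the same law. The characteristic function of $\ln\ex$ is Euler's gamma function at $1+it$, which has no zeros. Hence $\Theta'$ has the law of $\Theta$. \done

\subsection{Proofs of the theorems}

\noindent{\it Proof of Theorem 1.} Take $b=a^2$, fix $\eta\in(0,1]$, and put $\tau=\eta/n\rho(\eta)$. This exceeds $n^{-2\alpha}$ for large $n$. Equations (\ref{between}) and (\ref{conc}) give $\hat\eta\to\eta$, so $\eta_\tau\to\eta$ by Proposition 9. Since $\cT(\eta_\tau)=\eta_\tau/\tau$ and $|d\ln\cT/d\ln\eta|\le1$,
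\begin{equation}\label{exact}
\frac1n\sum_k\frac\eta{\eta^2+\e_k^2}=(1+o(1))\,\rho(\eta)\qquad\mbox{in probability}.
\end{equation}
For $\e\ge0$ we have
\[
\frac{(E/4)^2}{(E/4)^2+\e^2}-\frac18\,\frac{E^2}{E^2+\e^2}\le{\bf1}_{\e\le E}\le\frac{2E^2}{E^2+\e^2}.
\]
Also $\mu(E/4)\ge\mu(E)/4$. So $n^{-1}\#\{k:\e_k\le E\}$ lies between $\mu(E)/8-o(1)$ and $2\mu(E)+o(1)$. Proposition 4 completes the proof. \done

\noindent{\it Proof of Theorem 2.} Take $\tau=\frac12\min_\Lambda a^2$ and $b=a^2-\tau$, and realize $C$ as $C_b+\sqrt\tau Z$. Define
\[
\D_n=\frac{\pi\tau}{2\eta_\tau},
\]
with $\D_n=d_n$ on the event $q=0$, whose probability tends to zero. Off that event, the numbers $\pi\e_k/\D_n$ are the singular values of $A+Z$ multiplied by $2\sqrt q$. Lemma 7(a) and Proposition 9 give (a). Lemma 8 and Proposition 9 give (b). For $\alpha\le3/4$ they also show that $\D_n$ can be replaced by $\pi\tau/2\eta_*$.

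Let $\alpha>3/4$. Suppose that $\pi\e_1/d'_n$ converged in law to the first chGUE point, for some deterministic $d'_n$. Write
\[
\ln(\pi\e_1/d'_n)=\ln(\pi\e_1/\D_n)+\ln(\D_n/d'_n).
\]
By (a), the two terms on the right are asymptotically independent, and the first has the same limit as the left side. The second is therefore tight, and each of its limits has characteristic function $1$ near the origin. So $\D_n/d'_n\to1$ in probability. Every limit law of $\eta_\tau/\eta_*$ would then be a point mass, contrary to Lemma 8(b) and Proposition 9. \done

\section{Applications: banded models of the instanton liquid}\label{app}

In the models of Refs.~\cite{GO,GT}, rows and columns represent instantons and anti-instantons. The left side of Eq.~(\ref{exact}) is then the quenched chiral condensate at quark mass $\eta$, up to normalization. The exponent $\alpha=3/4$ chosen there for zero temperature is exactly the marginal one for independent positions. At this value the infinite volume condensate of the model (\ref{C}) diverges as $|\ln\eta|^{1/4}$, although the unfolded lowest levels are those of the chGUE. Agreement with the chGUE is therefore no evidence of a finite condensate in this model.

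At the exponent $\alpha=1$ proposed for finite temperature, the condensate diverges as $\eta^{-1/3}$ and the spacing is of order $n^{-5/4}$, for every $r_0$. The ratios of the lowest levels have the chGUE law, so they retain no dependence on the bandwidth. By contrast, the critical correlations of Ref.~\cite{GT} depend on it through the conductance $r_0$.

Reference~\cite{GO} reported that the Thouless energies of the equidistant chRBM and of the instanton liquid scale alike in the bulk, but differently near the origin. Positional disorder may contribute to this difference. That is only a suggestion, since our theorems concern Gaussian entries in one dimension and not the four-dimensional liquid.

\section{Conclusion}

For the complex Gaussian chRBM with independent site positions we have found the order of the integrated DoS and of the level spacing at the origin, for all $\alpha>1/2$ and every fixed bandwidth. The combination of chGUE statistics with a spacing of order $1/n$ holds exactly for $\alpha<3/4$. With an arbitrary deterministic spacing, chGUE statistics holds exactly for $\alpha\le3/4$. Beyond that value it holds only in a unit that fluctuates from sample to sample. No fixed bandwidth, however large, changes these thresholds. Any extension of the results of Ref.~\cite{GT} to random positions with $3/4\le\alpha\le1$ must therefore make an assumption on the positions that excludes independent ones.

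\begin{thebibliography}{99}
\bibitem{SV} E.V. Shuryak and J.J.M. Verbaarschot, Nucl. Phys. {\bf A560}, 306 (1993); J.J.M. Verbaarschot and I. Zahed, Phys. Rev. Lett. {\bf 70}, 3852 (1993).
\bibitem{gade} R. Gade, Nucl. Phys. {\bf B398}, 499 (1993).
\bibitem{prbm} A.D. Mirlin, Y.V. Fyodorov, F.-M. Dittes, J. Quezada, and T.H. Seligman, Phys. Rev. E {\bf 54}, 3221 (1996).
\bibitem{GT} A.M. Garc\'{\i}a-Garc\'{\i}a and K. Takahashi, {\it Long range disorder and Anderson transition in systems with chiral symmetry}, cond-mat/0403557 (2004).
\bibitem{GV} A.M. Garc\'{\i}a-Garc\'{\i}a and J.J.M. Verbaarschot, Nucl. Phys. {\bf B586}, 668 (2000).
\bibitem{GO} A.M. Garc\'{\i}a-Garc\'{\i}a and J.C. Osborn, hep-th/0312146 (2003).
\bibitem{OV} J.C. Osborn and J.J.M. Verbaarschot, Nucl. Phys. {\bf B525}, 738 (1998).
\bibitem{ST} U. Sharan and M. Teper, hep-lat/9812009 (1998).
\bibitem{vac} P.M. Ostrovsky {\it et al.}, {\it Density of states in a two-dimensional chiral metal with vacancies}, arXiv:1404.6139 (2014).
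\bibitem{FYY} J. Fan, F. Yang, and J. Yin, arXiv:2604.12248 (2026).
\bibitem{shapiro} J. Shapiro, arXiv:2308.00934 (2023).
\bibitem{han} Y. Han, arXiv:2609.01295 (2026).
\bibitem{IM} Y. Imry and S.-k. Ma, Phys. Rev. Lett. {\bf 35}, 1399 (1975). For the analogous threshold in long range spin chains see M. Aizenman and J. Wehr, Commun. Math. Phys. {\bf 130}, 489 (1990).
\bibitem{MR} G. Malajovich and J.M. Rojas, math/0212179 (2002), Theorem 2 and Propositions 1 and 2.
\bibitem{J} K. Johansson, Commun. Math. Phys. {\bf 215}, 683 (2001); G. Ben Arous and S. P\'ech\'e, Commun. Pure Appl. Math. {\bf 58}, 1316 (2005).
\bibitem{DF} P. Desrosiers and P.J. Forrester, J. Approx. Theory {\bf 152}, 167 (2008).
\bibitem{FL} P.J. Forrester and D.-Z. Liu, arXiv:1503.07955 (2015).
\bibitem{sinkhorn} R. Sinkhorn, Ann. Math. Statist. {\bf 35}, 876 (1964).
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, {\it Concentration Inequalities} (Oxford University Press, Oxford, 2013), Theorem 3.1.
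\end{thebibliography}
\end{document}
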